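# A precision threshold for solving well-conditioned nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately trial points must be placed to solve $n$ nonlinear equations in $n$ unknowns. The Jacobian is $M$-Lipschitzian, and it and its inverse are bounded everywhere by a large absolute constant. An algorithm may be randomized and receives exact values and derivatives of all orders, but only on a grid of mesh $\eta\le n^{-1/2}$. If $\omega=M\eta\sqrt n$ is below a constant, a damped Newton method halves a unit residual with $O(M)$ evaluations. We prove that every algorithm needs $2^L$ evaluations in the worst case, where $L=\lfloor c\min\{\omega^2/\log^2M,\ n/\log^3M\}\rfloor$, provided $M\ge4$ and $L\ge\log\log M$. For $M=n^a$ with $a\ge1$ fixed, this determines the precision needed for polynomial complexity to within $O(\log\log n)$ bits. With a further $\frac12\log n$ bits removed, the complexity is $2^{n^{1-o(1)}}$, so exhaustive search is optimal up to a polylogarithmic factor in the exponent. The last bound also holds for arbitrary trial points subject to random errors of size $\eta\ge C/M$.

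## 1. Introduction

Consider the system of nonlinear equations

$$\Phi(x)=0,\tag{1.1}$$

where $\Phi:\mathbb R^n\to\mathbb R^n$. For $\kappa,M\ge1$, let $\mathcal C(n,\kappa,M)$ be the class of $C^\infty$ functions such that, for all $x$,

$$\|\Phi(0)\|\le1,\qquad \|\Phi'(x)\|\le\kappa,\qquad \|\Phi'(x)^{-1}\|\le\kappa,\qquad \|\Phi''(x)\|\le M.\tag{1.2}$$

By Hadamard's theorem [10], such a function is a diffeomorphism with a $\kappa$-Lipschitzian inverse. Hence (1.1) has exactly one solution, and its norm is at most $\kappa$.

To minimize a sum of Euclidean norms, Qi, Sun and Zhou [12] developed an augmented smoothing algorithm for general nonsmooth equations. Its global convergence rests on nonsingular Jacobians and on the boundedness of certain level and solution sets. Conditions (1.2) are a uniform version of these hypotheses. Indeed, $(t,x)\mapsto(t,\Phi(x))$ satisfies Assumptions 4.1–4.4 of [12], so their algorithm converges globally and quadratically on (1.1). For a smoothed equation, $M$ is typically of the order of the reciprocal of the smoothing parameter. It can therefore be very large while $\kappa$ is moderate.

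Near a solution, the accuracy that Newton's method attains in finite precision is governed by the condition number; see [7,14]. For strongly monotone equations, a fixed-step residual iteration works globally at a precision independent of $M$. The global analysis of Newton-type methods, however, uses steps of length about $1/M$; see [11]. We ask whether some other method can avoid resolving this small scale under (1.2). We show that none can do so efficiently.

Exponential lower bounds are known for Brouwer fixed points [6], also in the Euclidean norm and for randomized algorithms [1,13]. Those results impose no bound on the inverse Jacobian. Kornowski and Shamir [9] proved hardness results for nonsmooth minimization and for black-box smoothing of scalar functions. Yudin and Gasnikov [16] gave lower bounds for Gauss–Newton methods with an exact linearization oracle. If trial points are unrestricted, $O(\kappa^2M)$ evaluations halve a unit residual under (1.2). So bounds for that model cannot detect the effect studied here.

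The paper is organized as follows. In Section 2 we describe the model, in which trial points lie on a grid of mesh $\eta$, and show that a rounded Newton algorithm works when $M\eta\sqrt n$ is small. Section 3 supplies some auxiliary functions. In Section 4 we construct a function which, at the points an algorithm is likely to find, is almost injective and omits a ball. In Section 5 we construct a diffeomorphism which conceals the data needed to make this function invertible. In Section 6 we prove the lower bounds, with $\kappa$ a large absolute constant. Section 7 contains some final remarks.

Several ingredients come from earlier work. Lemma 3.3 adapts the constructions along a path in [3,6]. Revealing random vectors one at a time is a standard device; see [4]. Making a map invertible by shears in additional variables goes back to Klee [8] and, in computation, to Bennett [2].

We use the following notation. Logarithms are to base 2, and $c,C$ are positive absolute constants whose values may change. The Euclidean norm is $\|\cdot\|$. Certain spaces $\mathbb R^m$, called *blocks*, carry instead the norm

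$$|y|=\Big(\frac1m\sum_{l=1}^my_l^2\Big)^{1/2},$$

and $d(y)$ is the distance from $y$ to $\mathbb Z^m$ in this norm. Division by $\sqrt m$ identifies a block isometrically with a Euclidean space. Products carry the root-sum-of-squares norm. Adjoints and norms of derivatives refer to these norms. Scalar functions act on vectors coordinatewise. We write $t_+=\max\{t,0\}$, and $\Pi$ is the projection onto $[-1,1]$.

**Lemma 1.1** (see [5]). *For $\delta>0$ there is a $C^\infty$ probability density, supported in the ball of radius $\delta$ in $\mathbb R^q$, whose convolution $f_\delta$ with any $\Lambda$-Lipschitzian $f:\mathbb R^q\to\mathbb R^q$ satisfies*

$$\|f_\delta-f\|\le\Lambda\delta,\qquad\|f_\delta'\|\le\Lambda,\qquad\|f_\delta''\|\le C\Lambda\sqrt q/\delta .$$

One may take the uniform density on the ball of radius $\delta/2$, convolved with a smooth density supported in the same ball.

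## 2. A rounded Newton algorithm

**Definition 2.1.** An *$\eta$-algorithm* is a randomized procedure which adaptively chooses trial points in $\eta\mathbb Z^n$. At each one it receives the exact values of $\Phi$ and of all its derivatives. This counts as one evaluation, and all other computation is exact and free. It finally returns an arbitrary point $\hat x\in\mathbb R^n$, and it *succeeds* if $\|\Phi(\hat x)\|\le\frac12$.

Thus $\eta=2^{-b}$ means that trial points have $b$ binary places. Throughout, let

$$\omega=M\eta\sqrt n.$$

**Algorithm 2.1**

*Step 0:* Set $h:=1/(16\kappa^2M)$, $x^0:=0$ and $k:=0$.

*Step 1:* If $\|\Phi(x^k)\|\le\frac12$, return $x^k$.

*Step 2:* Let $x^{k+1}$ be a point of $\eta\mathbb Z^n$ nearest to $x^k-h\Phi'(x^k)^{-1}\Phi(x^k)$. Increase $k$ by one and repeat Step 1.

**Theorem 2.1.** *Let $\Phi\in\mathcal C(n,\kappa,M)$.*

(i) *If $\omega\le1/(64\kappa^3)$, Algorithm 2.1 succeeds within $32\kappa^2M+2$ evaluations.*

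(ii) *If $\eta\sqrt n\le1/(2\kappa)$, exhaustive search on the grid succeeds within $(1+8\kappa^2)^n$ evaluations.*

**Proof.** (i) The rounding error is at most $\eta\sqrt n/2\le h/(8\kappa)$. If $\frac12<\|\Phi(x^k)\|\le1$, the step has length at most $2\kappa h$, and

$$\|\Phi(x^{k+1})\|\le(1-h)\|\Phi(x^k)\|+h/8+2M\kappa^2h^2\le\|\Phi(x^k)\|-h/4.$$

(ii) The ball of radius $\kappa$ has a $1/(4\kappa)$-net with at most $(1+8\kappa^2)^n$ points. After rounding to the grid, one of them is within $1/(2\kappa)$ of the solution. ∎

## 3. Some auxiliary functions

For an index set $I$, let $f_I$ be the vector $f$ with its entries outside $I$ replaced by zero.

**Lemma 3.1.** *There is an absolute constant $\beta_0\in(0,1)$ with the following property. For each $\beta\in(0,1)$ there are $c_\beta\in(0,1]$ and an integer $C_\beta$ such that, whenever $m$ is a multiple of $C_\beta q$, there is a linear isometry $B$ from Euclidean $\mathbb R^q$ into the block $\mathbb R^m$ for which every $f=Bw$ with $\|w\|=1$ satisfies*

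(i) $|f_I|\le\frac12$ *if* $\#I\le\beta_0m$;

(ii) $\#\{l:|f_l|\le c_\beta\}\le\beta m/2$;

(iii) $\max_l|f_l|\le\sqrt{C_\beta q}$.

**Proof.** Choose $\beta_0\le1/64$, the reciprocal of an integer, with $(e/\beta_0)^{\beta_0}\le e^{1/256}$. Let $C_\beta$ be a large multiple of $1/\beta_0$. Repeating all rows equally often preserves (i)–(iii), so we may take $m=C_\beta q$. Then (iii) is automatic.

Let $A$ be a standard Gaussian $m\times q$ matrix with rows $a_l$. The following events have probability tending to one as $C_\beta\to\infty$, uniformly in $q$; see [15] for the standard inequalities used.

First, the singular values of $A/\sqrt m$ lie in $[\frac34,\frac54]$.

Second, all submatrices with $\beta_0m$ rows have norm at most $3\sqrt m/8$. Indeed, there are at most $e^{m/256}$ of them, and each has norm exceeding $\sqrt{\beta_0m}+\sqrt q+\sqrt m/8$ with probability at most $e^{-m/128}$.

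Third, with $\psi(t)=\min\{1,(2-8|t|/\beta)_+\}$,

$$\sup_{\|w\|=1}\frac1m\sum_l\psi(a_l^Tw)\le\beta/2.$$

Here each summand has mean at most $\beta/4$. Symmetrization and contraction bound the expected largest deviation by $C\beta^{-1}\sqrt{q/m}$.

Let $B$ be an isometry onto the range of such an $A$, and take $c_\beta=\beta/16$. ∎

From now on we fix

$$\rho=\sqrt{\beta_0}/64,\qquad\varepsilon=\rho/8,\qquad\beta=\varepsilon^2,$$

so that $c_\beta$ and $C_\beta$ are absolute constants. On a block, put $\mathcal E(y)=\frac1m\sum_l\sin^2(\pi y_l)$. Its first two derivatives are bounded by absolute constants, and

$$4d(y)^2\le\mathcal E(y)\le\pi^2d(y)^2.\tag{3.1}$$

The next lemma shows that a point near $\mathbb Z^m$ can store a short vector. We write by translating along the range of $B$, and we read with a function $s$.

**Lemma 3.2.** *For $B$ as in Lemma 3.1 there is a $C^\infty$ function $s:\mathbb R^m\to\mathbb R^q$ such that $\|s(y)\|\le\min\{1,2d(y)\}$, $\|s'\|\le C$, $\|s''\|\le C\sqrt q$, and*

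$$s(y+Bb)=s(y)+b\qquad\text{whenever }d(y)+\|b\|\le\rho.\tag{3.2}$$

**Proof.** Fix a smooth 1-periodic function $\varpi$ with $|\varpi'|\le1$ and $\varpi(t)=t$ for $|t|\le\frac18$. Let $g(y)=B^*\varpi(y)$. Then $\|g(y)\|\le d(y)$ and $\|g'\|\le1$. Lemma 3.1(iii) gives $\|g''\|\le C\sqrt q$.

If $d(y)\le8\rho$, at most $\beta_0m$ coordinates of $y$ are farther than $\frac18$ from $\mathbb Z$. So Lemma 3.1(i) gives $\|g'(y)B-I\|\le\frac12$.

For $d(y)<8\rho/3$, the map $b\mapsto b+g(y-Bb)$ is therefore a $\frac12$-contraction of the ball $\|b\|\le16\rho/3$ into itself. Its fixed point $\hat s(y)$ is the only solution of $g(y-Bb)=0$ in that ball, and $\|\hat s(y)\|\le2d(y)$. Uniqueness gives (3.2) for $\hat s$. By the implicit function theorem, $\hat s$ is smooth, $\|\hat s'\|\le2$ and $\|\hat s''\|\le C\sqrt q$.

Multiply $\hat s$ by a smooth cutoff of $\mathcal E(y)$ which is 1 for $\mathcal E\le\pi^2\rho^2$ and 0 for $\mathcal E\ge2\pi^2\rho^2$. By (3.1), the product extends by zero to the required function. ∎

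We regard $\mathbb R^N$ as a coordinate subspace of $\mathbb R^{N+1}$.

**Lemma 3.3.** *For every $N$ there is a $C$-Lipschitzian map $P:\mathbb R^N\to\mathbb R^{N+1}$ such that*

(i) $\|\sigma-P(\sigma)\|\ge1/300$;

(ii) *$P(\sigma)$ has at most two nonzero entries, which are positive and have sum at most 1;*

(iii) *if $\sigma_i=0$ for all $i>j$, then $P_i(\sigma)=0$ for all $i>j+1$.*

**Proof.** Let $\Gamma$ be the polygonal path with $\Gamma(t)=0$ for $t\le0$ and $\Gamma(j)=e_j$ for $1\le j\le N+1$. Let $\Delta=\Delta(\sigma)$ be the distance from $\sigma$ to this path, and put $\theta=1/100$. For $\Delta\le\theta$ define

$$a_j=(\sigma_j-\theta)_+\ \ (j\ge1),\qquad a_0=\Big(1-4\theta-\sum_{j\ge1}a_j\Big)_+,\qquad t(\sigma)=\frac{\sum_jja_j}{\sum_ja_j}.$$

Suppose $\|\sigma-\Gamma(j+\alpha)\|\le\theta$, where $0\le j\le N$ and $\alpha\in[0,1]$. Then only $a_j$ and $a_{j+1}$ can be nonzero, their sum lies in $[1-4\theta,1]$, and $a_{j+1}\in[\alpha-2\theta,\alpha]$. Hence $|t(\sigma)-j-\alpha|\le5\theta$, and

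$$\|\sigma-\Gamma(t(\sigma))\|<0.09.\tag{3.3}$$

Locally at most three consecutive weights are involved. So $t(\cdot)$ is locally Lipschitzian with an absolute constant.

Let $\mu(\Delta)$ be 1 on $[0,\theta/3]$, $-1$ on $[2\theta/3,\theta]$, and affine in between. Let $\chi(\Delta)$ be 1 on $[0,2\theta/3]$ and decrease affinely to 0 at $\theta$. Define

$$P(\sigma)=\chi(\Delta)\,\Gamma\big(t(\sigma)+\mu(\Delta)\big)$$

for $\Delta\le\theta$, and $P(\sigma)=0$ otherwise. The Lipschitz bound, (ii) and (iii) are immediate.

For (i), write $t=t(\sigma)$. If $\Delta\le\theta/3$, use (3.3) and $\|\Gamma(t+1)-\Gamma(t)\|\ge1/\sqrt5$. If $\Delta>\theta/3$ and $P(\sigma)$ lies on the path, then $\|\sigma-P(\sigma)\|\ge\Delta$. In the remaining case $P(\sigma)=\chi\Gamma(t-1)$ with $t=j+\alpha$, $j\ge1$. Entries $j+1$ and $j$ of $\Gamma(t)-P(\sigma)$ are $\alpha$ and $1-\alpha-\chi\alpha$. One of them is at least $\frac13$, and (3.3) applies again. ∎

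Let $\tau\in(0,1)$ and $k_\tau=\lceil2/\tau^2\rceil$. Let $u_1,\dots,u_{N+1}\in\mathbb R^p$ be unit vectors with

$$|u_i^Tu_j|\le1/(4k_\tau+8)\qquad(i\ne j).\tag{3.4}$$

For $\|v\|\le1$ define

$$\sigma_j=\operatorname{sign}(u_j^Tv)\Big(\frac{|u_j^Tv|}\tau-1\Big)_+\ \ (j\le N),\qquad a=\sigma-P(\sigma),\qquad w(v)=\frac{\sum_ja_ju_j}{\|\sum_ja_ju_j\|}.$$

Let $w^{[j]}$ be defined in the same way, but with $\sigma_i$ replaced by 0 for $i>j$. By Lemma 3.3(iii), $w^{[j]}$ involves only $u_1,\dots,u_{j+1}$.

**Lemma 3.4.** *The maps $w$ and $w^{[j]}$ are well defined and Lipschitzian, with a constant depending only on $\tau$. If $|u_{N+1}^Tv|\le\tau$, then $w(v)^Tv\ge-750\tau$.*

**Proof.** By (3.4), the Gram matrix of at most $2k_\tau+4$ of the vectors has its eigenvalues in $[\frac12,\frac32]$. Hence fewer than $k_\tau$ entries of $\sigma$ are nonzero. Applying the eigenvalue bounds to unions of two supports shows that $\sigma$ and $\sum_ja_ju_j$ are Lipschitzian in $v$. Also $\|\sum_ja_ju_j\|\ge\|a\|/2\ge1/600$. This proves the first assertion.

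Under the additional hypothesis, $u_j^Tv=\tau(\sigma_j+f_j)$ for all $j\le N+1$, where $|f_j|\le1$ and $\sigma_jf_j\ge0$. By Lemma 3.3(ii),

$$\sum_ja_ju_j^Tv\ge\tau\big(\|\sigma\|^2-\|\sigma\|-1\big)\ge-5\tau/4.$$

Dividing by the norm completes the proof. ∎

## 4. An almost injective function

Fix the absolute constants

$$\zeta=\beta c_\beta^2/4,\qquad\tau=\zeta/1500,\qquad\nu=\zeta/16,\qquad R=\lceil\zeta^{-2}\rceil.$$

Let $h$ be an increasing piecewise affine homeomorphism of $\mathbb R$ which satisfies $h(t+1)=h(t)+1$ and maps $[-\frac12+\nu,\frac12-\nu]$ onto $[-\varepsilon/2,\varepsilon/2]$. Let $\varphi$ be the continuous 1-periodic function which is 0 on $[-\frac18,\frac18]$, equals $4t-2$ on $[\frac14,\frac34]$, and is affine in between. It is 8-Lipschitzian, and $|\varphi|\le1$.

Take $B$ from Lemma 3.1 with $q\ge p$, and let $\tilde B$ be its restriction to $\mathbb R^p$. Starting from a point $\xi^0$ of the block, perform $R$ *rounds*:

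$$v^i=\tilde B^*\varphi(\xi^{i-1}),\qquad w^i=w(v^i),\qquad\xi^i=h\big(\xi^{i-1}+\tfrac14\Pi(\tilde Bw^i)\big).\tag{4.1}$$

We call $v^1,\dots,v^R$ the *test vectors*. They have norm at most 1.

**Lemma 4.1.** *If $|u_{N+1}^Tv^i|\le\tau$ for all $i$, then $d(\xi^R)\le\varepsilon$.*

**Proof.** Let $I_i$ be the set of coordinates of $\xi^i$ farther than $\varepsilon/2$ from $\mathbb Z$. By the choice of $h$, we have $I_i\subseteq I_{i-1}$.

Put $f=\tilde Bw^i$. If $l\in I_i$, then $\xi^{i-1}_l$ is within $\nu$ of $\frac12-\frac14\Pi(f_l)$ modulo 1. Hence $|\varphi(\xi_l^{i-1})+\Pi(f_l)|\le8\nu$. If $l\notin I_{i-1}$, then $\varphi(\xi^{i-1}_l)=0$. Lemma 3.4 and the Cauchy–Schwarz inequality give

$$-\frac\zeta2\le\frac1m\sum_l\varphi(\xi_l^{i-1})f_l\le-\frac1m\sum_{l\in I_i}f_l\Pi(f_l)+\frac\zeta2+\Big(\frac{\#(I_{i-1}\setminus I_i)}m\Big)^{1/2}.$$

If $\#I_i>\beta m$, then Lemma 3.1(ii) gives $\frac1m\sum_{l\in I_i}f_l\Pi(f_l)\ge\beta c_\beta^2/2=2\zeta$. In that case $\#(I_{i-1}\setminus I_i)\ge\zeta^2m$.

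Since $R\zeta^2\ge1$, we must have $\#I_R\le\beta m$. Thus $d(\xi^R)^2\le\varepsilon^2/4+\beta/4\le\varepsilon^2$. ∎

The rounds lose information. We store what is lost in a second block at half the scale, store what is lost there in a third block, and so on.

Fix $J\ge1$. For $1\le k\le J$ let $q_k=(1+(k-1)R)p$, and take a block of dimension $C_\beta q_k$ with its maps $B$ and $s$. The block to which $B$ and $s$ belong will be clear from the context. Let $x=(x_0,x_1,\dots,x_J)$, where $x_0\in\mathbb R$ and $x_k$ lies in the $k$th block. From now on $q$ denotes the total dimension of $x$, so that

$$p\le q\le CJ^2p.\tag{4.2}$$

In block $k$, apply (4.1) to $\xi_k^0=2^kx_k$. Define $t_k\in\mathbb R^{q_k}$ by

$$t_1=\varepsilon\Pi(x_0)e_1,\qquad t_{k+1}=\frac{\varepsilon}{\sqrt{R+1}}\big(w_k^1,\dots,w_k^R,s(\xi_k^R)\big).$$

Then $\|t_k\|\le\varepsilon$. Define $F:\mathbb R^q\to\mathbb R^q$ by

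$$F_0(x)=x_0-\Pi(x_0),\qquad F_k(x)=2^{-k}\big(\xi_k^R+B(t_k-s(\xi_k^R))\big).$$

**Definition 4.1.** The point $x$ is *regular* if all its $JR$ test vectors $v$ satisfy $|u_{N+1}^Tv|\le\tau$.

If $x$ is regular, Lemma 4.1 and (3.2) give

$$s(2^kF_k(x))=t_k\qquad(1\le k\le J).\tag{4.3}$$

We now define an approximate left inverse $G$, which does not involve the vectors $u_j$. Put

$$G_0(y)=y_0+e_1^Ts(2y_1)/\varepsilon,\qquad G_J(y)=y_J.$$

For $1\le k<J$, compute

$$(w^1,\dots,w^R,b)=\frac{\sqrt{R+1}}\varepsilon\,s(2^{k+1}y_{k+1}),\qquad\xi^R=2^ky_k-B\big(s(2^ky_k)-b\big),$$

$$\xi^{i-1}=h^{-1}(\xi^i)-\tfrac14\Pi(\tilde Bw^i)\qquad(i=R,\dots,1),$$

and put $G_k(y)=2^{-k}\xi^0$.

Component $k$ of $F-\mathrm{id}$, and of $G-\mathrm{id}$, is bounded by $C2^{-k}$. It is $C$-Lipschitzian and depends on at most two adjacent components. So both maps are bounded and Lipschitzian with absolute constants. By (4.3), $G(F(x))$ agrees with a regular $x$ except in the last block. Hence

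$$\|G(F(x))-x\|\le C2^{-J}\qquad(x\text{ regular}).\tag{4.4}$$

The test vectors are $C2^J$-Lipschitzian in $x$, also if $w$ is replaced in any rounds by maps $w^{[j]}$. Choose $\delta=c2^{-J}$ so that they change by at most $\tau/2$ when $x$ moves by $2\delta$. Using Lemma 1.1, put

$$D=(F-\mathrm{id})_\delta,\qquad E=(\mathrm{id}-G)_\delta.$$

Let $e_0$ be the unit vector of the variable $x_0$.

**Proposition 4.1.** *There are absolute constants $\Lambda\ge1$ and $\gamma>0$ with the following properties.*

(i) *The functions $D,E,D',E'$ are bounded by $\Lambda$, and $D'',E''$ are bounded by $C\sqrt q\,2^J$.*

(ii) *If $x$ is regular, then $\|D(x)-E(x+D(x))\|\le\Lambda2^{-J}$.*

(iii) *If $x$ and $0$ are regular, then $\|x+D(x)-D(0)-\gamma e_0\|\ge\gamma-\Lambda2^{-J}$.*

**Proof.** Parts (i) and (ii) follow from Lemma 1.1 and (4.4).

For (iii), let $C_s$ be the absolute bound on $s'$, and put $\gamma=\varepsilon/(2C_s)$. If $|x_0|\le1$, then $F_0(x)=F_0(0)=0$. Otherwise (4.3) gives $\|s(2F_1(x))\|=\varepsilon$ and $s(2F_1(0))=0$, so $|F_1(x)-F_1(0)|\ge\gamma$. In both cases $\|F(x)-F(0)-\gamma e_0\|\ge\gamma$. Now apply Lemma 1.1. ∎

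Given $T$, let $N=RT$, and choose $u_1,\dots,u_{N+1}$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. If (3.4) fails, set $D=0$ and call no point regular.

**Proposition 4.2.** *Let $x^1,\dots,x^T$ be chosen successively, each depending only on independent randomness and on the values and derivatives of $D$ at the preceding points. Then all of them are regular with probability at least $1-CJT^2e^{-cp}$.*

**Proof.** Give round $i$ at the point $x^t$ the number $g=(t-1)R+i$. Consider a modified experiment in which round $g$ uses $w^{[g-1]}$ in place of $w$, and the answer at $x^t$ is obtained by smoothing the resulting version of $F$. Stop if the vectors used violate (3.4).

In this experiment the $J$ test vectors of round $g$ at $x^t$ depend only on $u_1,\dots,u_{g-1}$ and the independent randomness. For a fixed $v$ with $\|v\|\le1$, Hoeffding's inequality gives

$$\Pr\{|u_j^Tv|>a\}\le2e^{-pa^2/2}.$$

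So, outside an event of probability $CJT^2e^{-cp}$, condition (3.4) holds and every test vector $v$ of round $g$ satisfies $|u_j^Tv|\le\tau/2$ for $g\le j\le N+1$.

By the choice of $\delta$, the same inequalities hold with $\tau$ throughout the ball of radius $2\delta$ about $x^t$. By induction on the rounds, the modified and true versions of $F$ agree on this ball. The two experiments therefore have the same answers and the same points, and these points are regular. ∎

## 5. A shift diffeomorphism

We now introduce variables $z=(z_0,\dots,z_K)$, where $K\ge2$ is even. The blocks $z_0,\dots,z_{K-1}$ have dimension $m=C_\beta q$. The last block has dimension $\bar m$, a multiple of $m$. Each block has an isometry $B_k$ defined on $\mathbb R^q$, and a function $s$ from Lemma 3.2. Put

$$\lambda=\rho/16,\qquad\varepsilon_1=\rho\lambda/100,\qquad r_k=r_0\lambda^k,$$

where $r_0\in(\lambda^2,1]$ will be chosen later. Let $s_k(z_k)=r_ks(z_k/r_k)$ and $d_k(z_k)=r_kd(z_k/r_k)$. Then $\|s_k\|\le\min\{r_k,2d_k\}$, and

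$$s_k(z_k+B_kb)=s_k(z_k)+b\qquad\text{whenever }d_k(z_k)+\|b\|\le\rho r_k.\tag{5.1}$$

Our aim is to shift the values $s_k$ cyclically, so that the very small value $s_K$ arrives in the block with the largest capacity. A product of $K$ exchanges could have exponentially large distortion. We prevent this by cutoffs which allow at most two inexact exchanges at any point.

By (3.1), there are smooth functions $\psi_i(z_i)\in[0,1]$ which vanish when $d_i\le\varepsilon_1r_i$, equal 1 when $d_i\ge3\varepsilon_1r_i$, and satisfy $\|\psi_i'\|\le C/r_i$ and $\|\psi_i''\|\le C/r_i^2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ which is 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. For $1\le k\le K$ put

$$S_k(z)=\sum_{i=0}^{k-2}2^{k-i}\psi_i(z_i),\qquad\theta_k=\chi(S_k).$$

Note that

$$S_1=0,\qquad S_{k+1}\ge2S_k.\tag{5.2}$$

Let $W_k$ consist of the three successive substitutions

$$z_{k-1}:=z_{k-1}-\theta_kB_{k-1}s_k(z_k),$$

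$$z_k:=z_k+\theta_kB_ks_{k-1}(z_{k-1}),$$

$$z_{k-1}:=z_{k-1}-\theta_kB_{k-1}s_k(z_k).$$

Each substitution adds to one block a function of the other blocks. So $W_k$ is a diffeomorphism. It moves $z_{k-1}$ by at most $2\lambda r_{k-1}$.

Summing geometric series gives $\|\theta_k'\|\le C/r_k$ and $\|\theta_k''\|\le C/r_k^2$. Hence $W_k$ and $W_k^{-1}$ have first derivatives bounded by $C$ and second derivatives bounded by $C\sqrt q/r_k$. Define

$$\Psi=W_1\circ W_2\circ\dots\circ W_K.$$

**Lemma 5.1.** *Let $1\le l\le K$. Suppose that $\theta_1=\dots=\theta_l=1$ at $z$, that $d_i(z_i)\le3\varepsilon_1r_i$ for $i<l$, and that $d_l(z_l)\le\rho r_l/4$. Write $s_i=s_i(z_i)$. Then $z'=W_1\circ\dots\circ W_l(z)$ is given by*

$$z_0'=z_0+B_0\big((-1)^ls_l-s_0\big),\qquad z_i'=z_i+B_i(s_{i-1}-s_i)\quad(1\le i\le l),\tag{5.3}$$

*with the other blocks unchanged. Moreover, $s_0(z_0')=(-1)^ls_l$ and $s_i(z_i')=s_{i-1}$ for $1\le i\le l$.*

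**Proof.** Put $a=s_{l-1}$ and $b=s_l$. Then $\|a\|\le0.06\rho r_l$ and $\|b\|\le\rho r_l/2$. So (5.1) applies to the accumulated translations in all three substitutions of $W_l$. They change the pair of values as follows:

$$(a,b)\to(a-b,b)\to(a-b,a)\to(-b,a).$$

Afterwards $d_{l-1}\le(3\varepsilon_1+2\lambda)r_{l-1}\le\rho r_{l-1}/4$, and $\theta_1,\dots,\theta_{l-1}$ are unchanged. The result follows by induction on $l$. ∎

**Proposition 5.1.** *The first derivatives of $\Psi$ and $\Psi^{-1}$ are bounded by $C$, and their second derivatives by $C\sqrt q/r_K$.*

**Proof.** Fix $z$, and let $k$ be the largest index with $S_k(z)\le2$. Near $z$, all $W_j$ with $j>k$ are the identity. If $k\le2$, the bounds follow at once.

Otherwise let $l=k-2$. By (5.2), $S_j(z)\le\frac12$ for $j\le l$. Also $\psi_i(z_i)\le\frac12$ for $i\le l$. Thus, near $z$, we have $\theta_1=\dots=\theta_l=1$ and $d_i<3\varepsilon_1r_i$ for $i\le l$.

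The map $W_{k-1}\circ W_k$ fixes $z_0,\dots,z_{l-1}$ and moves $z_l$ by at most $2\lambda r_l$. So Lemma 5.1 applies to its values. Near $z$, therefore, $\Psi$ is the composition of $W_k$, $W_{k-1}$ and the map (5.3).

In (5.3), each output block depends on two input blocks, and each input block enters two output blocks. So its derivatives satisfy the stated bounds. By the last assertion of Lemma 5.1, its local inverse has the same form, with the shift reversed. The chain rule completes the proof. ∎

## 6. Lower bound theorems

Fix a smooth diffeomorphism $h_1$ of $\mathbb R$ with $h_1(t+1)=h_1(t)+1$ and

$$\int_0^1\operatorname{dist}(h_1(t),\mathbb Z)^2\,dt\le\varepsilon_1^2/2.$$

Let $U_0,\dots,U_{K-1}$ be uniform on $[0,1]^m$, independent of each other and of the $u_j$. Define

$$H_k(z)=r_kh_1(z_k/r_k+U_k)\quad(k<K),\qquad H_K(z)=z_K.$$

The first derivatives of $H^{\pm1}$ are bounded by $C$, and the second derivatives by $C\sqrt m/r_K$. For each fixed $z$, Hoeffding's inequality shows that

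$$d_k(H_k(z))<\varepsilon_1r_k\qquad(0\le k<K)\tag{6.1}$$

with probability at least $1-Ke^{-cm}$.

Put $\alpha=\rho r_0/(2\Lambda)$. Let $Q$ be the diffeomorphism of the variables $(x,z)$ given by the successive substitutions

$$z_0:=z_0+\alpha B_0D(x),\qquad x:=x+s_0(z_0)/\alpha,\qquad z_0:=z_0-\alpha B_0E(x).$$

Extend $H$ and $\Psi$ by the identity in $x$, and define

$$\Theta=H^{-1}\circ\Psi^{-1}\circ Q\circ\Psi\circ H.$$

By Propositions 4.1 and 5.1, for every value of the random data,

$$\|\Theta'\|\le C,\qquad\|(\Theta')^{-1}\|\le C,\qquad\|\Theta''\|\le C\sqrt q\,(2^J+1/r_K).\tag{6.2}$$

We compare $\Theta$ with the following function, which does not depend on $U_0,\dots,U_{K-1}$:

$$\Theta_0(x,z)=\big(y,\ z_0,\dots,z_{K-1},\ z_K+\alpha B_K(D(x)-E(y))\big),\qquad y=x+D(x)+s_K(z_K)/\alpha.$$

Put $\varepsilon_2=\rho/(16+32\Lambda)$.

**Lemma 6.1.** *Assume $2^{-J}\le r_K/4$. If $x$ is regular, $z$ satisfies (6.1), and $d_K(z_K)\le\varepsilon_2r_K$, then $\Theta=\Theta_0$ in a neighborhood of $(x,z)$.*

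**Proof.** Write $a=s_K(z_K)$ and $a'=a+\alpha(D(x)-E(y))$. By Proposition 4.1,

$$d_K(z_K)+\|a'-a\|\le(1+2\Lambda)\varepsilon_2r_K+\alpha\Lambda2^{-J}<\rho r_K/4.$$

By continuity, the left side remains below $\rho r_K/4$ near $(x,z)$, and (6.1) remains true. We work in such a neighborhood.

Let $\hat z=H(z)$ and $\hat s_0=s_0(\hat z_0)$. All $\theta_k$ equal 1 at $\hat z$. By Lemma 5.1, block 0 of $\Psi(\hat z)$ is $\hat z_0+B_0(a-\hat s_0)$. Moreover,

$$d_0(\hat z_0)+\|a-\hat s_0+\alpha D(x)\|\le3\varepsilon_1r_0+r_K+\rho r_0/2\le\rho r_0.$$

So, by (5.1), the second substitution of $Q$ reads the value $a+\alpha D(x)$ and replaces $x$ by $y$. After the third substitution, block 0 equals $\hat z_0+B_0(a'-\hat s_0)$.

Let $\tilde z$ be $\hat z$ with its last block replaced by $z_K+B_K(a'-a)$. Then $s_K(\tilde z_K)=a'$, and Lemma 5.1 applies to $\tilde z$. Formula (5.3) shows that $\Psi(\tilde z)$ agrees with $\Psi(\hat z)$ except in block 0, where it equals $\hat z_0+B_0(a'-\hat s_0)$. Hence

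$$Q(x,\Psi(\hat z))=(y,\Psi(\tilde z)).$$

Applying $\Psi^{-1}$ and $H^{-1}$ proves the lemma. ∎

**Theorem 6.1.** *There are absolute constants $\kappa_0$ and $C_0$ with the following property. Let $M\ge4$, $\ell=\log M$ and $\eta\sqrt n\le1$. Let $L$ be an integer with*

$$\log\ell\ \le\ L\ \le\ \frac1{C_0}\min\Big\{\frac{\omega^2}{\ell^2},\ \frac n{\ell^3}\Big\}.\tag{6.3}$$

*Then, for every $\eta$-algorithm making at most $2^L$ evaluations, there is a function $\Phi\in\mathcal C(n,\kappa_0,M)$ on which it succeeds with probability at most $2^{-L}$.*

**Proof.** We choose large absolute constants $C_1$, $A$ and $C_0$, in this order.

*The parameters.* Put

$$T=2^L+2,\qquad p=C_1L,\qquad\bar r=A\ell\sqrt L/M.$$

Since $M\ge\omega$, condition (6.3) gives $1/M\le\bar r\le A/\sqrt{C_0}$. Let $J$ be the least integer with $2^{-J}\le\bar r/4$. Then $J\le\ell+3$, and (4.2) gives $m\le CC_1\ell^2L$.

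By (6.3), there is a multiple $\bar m$ of $m$ in $[n/4,n/2]$, and $\eta\sqrt{\bar m}\ge\omega/(2M)\ge\bar r$. We can therefore choose

$$r\in[\bar r,2\bar r]\qquad\text{such that}\qquad\eta\sqrt{\bar m}/r\ \text{ is an integer}.\tag{6.4}$$

Choose $r_0\in(\lambda^2,1]$ and an even $K\ge2$ with $r_K=r$. Then $K\le C\ell$. By (6.3), the dimension $q+Km+\bar m$ is at most $n$. We let $\Theta$ and $\Theta_0$ be the identity in any remaining variables.

*The instance.* Identify the whole space isometrically with $\mathbb R^n$, and define

$$\Phi=\gamma^{-1}\big(\Theta-\Theta(0)\big)-e_0,\qquad\Phi_0=\gamma^{-1}\big(\Theta_0-\Theta_0(0)\big)-e_0.$$

Then $\|\Phi(0)\|=1$. By (6.2), $\Phi'$ and its inverse are bounded by an absolute constant $\kappa_0$. Also $\|\Phi''\|\le C\sqrt{C_1}\,M/A\le M$. Thus $\Phi\in\mathcal C(n,\kappa_0,M)$ for all values of the random data.

*The run.* At a point of $\eta\mathbb Z^n$, the block $z_K$ lies in $\eta\sqrt{\bar m}\,\mathbb Z^{\bar m}$. So $d_K(z_K)=0$, by (6.4).

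Run the algorithm on $\Phi_0$. Put the origin before its trial points. After them put its output, with $z_K$ rounded to $r\mathbb Z^{\bar m}$. This rounding moves the output by at most $r/2$. We obtain at most $T$ points, all with $d_K=0$.

The answers for $\Phi_0$ are determined by the values and derivatives of $D$ at the $x$-parts of these points. So Proposition 4.2 applies. The points are also independent of $U_0,\dots,U_{K-1}$. Hence all of them satisfy the hypotheses of Lemma 6.1, except with probability at most

$$CJT^2e^{-cp}+TKe^{-cm}\le2^{-L}.$$

Here we used $J,K\le C\ell\le C2^L$ and $m\ge p=C_1L$, with $C_1$ large.

Outside this exceptional event, $\Phi$ and $\Phi_0$ agree near every one of the points. The algorithm then has the same run on $\Phi$. At the rounded output $s_K=0$, so Proposition 4.1(iii) gives

$$\|\Phi(\hat x)\|\ge1-\Lambda2^{-J}/\gamma-\kappa_0r/2\ge1-Cr>\tfrac12,$$

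provided $C_0$ is large.

Thus the probability of success, averaged over the random data defining $\Phi$, is at most $2^{-L}$. The same bound holds for some fixed value of these data. ∎

The exact alignment of the grid is not essential. Random errors have the same effect.

**Theorem 6.2.** *After enlarging $\kappa_0$ and $C_0$, the following also holds. Let $\ell=\log M$, and assume that*

$$C_0/M\le\eta\le n^{-1/2},\qquad\log\ell\le L\le n/(C_0\ell^3),$$

*with $L$ an integer. Allow arbitrary real trial points, but displace each one, before the evaluation, by an independent uniform vector from $[0,\eta]^n$. Then the conclusion of Theorem 6.1 holds, even if the displaced points are reported to the algorithm.*

**Proof.** We make two changes in the preceding proof. Note that $M\ge C_0\sqrt n$, so $\bar r$ is still small.

First, let $C_2$ be an absolute constant, independent of $A$, with $m\le C_2\ell^2L$. Take for $\bar m$ a multiple of $m$ between $C_2\ell^2L$ and $2C_2\ell^2L$. Since $M\eta\ge C_0$, we still have $\eta\sqrt{\bar m}\ge\bar r$, so (6.4) can be arranged.

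Second, choose $h_2$ like $h_1$, with $\varepsilon_2$ in place of $\varepsilon_1$ and with $h_2(0)=0$. Let $V$ be the map $z_K\mapsto rh_2(z_K/r)$, and replace $\Theta$ and $\Theta_0$ by $V^{-1}\Theta V$ and $V^{-1}\Theta_0V$. The first derivatives of $V^{\pm1}$ are bounded by $C$, and the second derivatives by $C\sqrt{\bar m}/r\le CM/A$. So the instance remains in the required class.

By (6.4), at each displaced point $z_K/r$ is uniform modulo 1, conditionally on the past. After $V$ is applied, $d_K\le\varepsilon_2r$ therefore holds except with probability $e^{-c\bar m}$. The origin and the rounded output are fixed by $V$. Adding $Te^{-c\bar m}$ to the exceptional probability, we conclude as before. ∎

Theorems 2.1 and 6.1 together locate the threshold.

**Corollary 6.1.** *Fix $a\ge1$. Let $M=n^a$ and $\eta=2^{-b}$, where $b\ge\log(2\kappa_0\sqrt n)$, and put $b^*=(a+\frac12)\log n$. Let $\mathcal N$ be the least number of evaluations with which an $\eta$-algorithm succeeds with probability at least $\frac12$ on every member of $\mathcal C(n,\kappa_0,M)$. There is $c_a>0$ such that, for all large $n$:*

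(i) *if $b\ge b^*+\log(64\kappa_0^3)$, then $\mathcal N=O(n^a)$;*

(ii) *if $b\le b^*-2\log\log n$, then $\mathcal N\ge n^{c_a\log n}$;*

(iii) *if $b\le b^*-\frac12\log n$, then $2^{c_an/\log^3n}\le\mathcal N\le2^{Cn}$.*

**Proof.** We have $\omega=2^{b^*-b}$ and $\ell=a\log n$. The upper bounds follow from Theorem 2.1. In (ii) we have $\omega^2\ge\log^4n$, and in (iii) we have $\omega^2\ge n$. Apply Theorem 6.1. ∎

**Remark.** Lower bounds pass to larger classes, for example to strongly semismooth equations whose generalized Jacobians and their inverses are bounded by $\kappa_0$. No bound on $M$ is imposed there, so we may take $M=2^b$. For $b\ge\frac12\log n$, trial points with $b$ binary places then force $2^{\lfloor n/(C_0b^3)\rfloor}$ evaluations, provided this exponent is at least $\log b$. In particular, every polylogarithmic precision forces $2^{n^{1-o(1)}}$ evaluations.

## 7. Conclusions

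Uniformly nonsingular Jacobians guarantee the convergence of Newton-type methods, but the condition number does not determine the precision needed for efficient global convergence. For a large constant $\kappa_0$ and $M=n^a$ with $a\ge1$, every algorithm using polynomially many evaluations needs the precision of the damped Newton method, up to $O(\log\log n)$ bits. At $\frac12\log n$ bits below that precision, exhaustive search is optimal up to a polylogarithmic factor in the exponent.

These are worst-case results for general equations given by an oracle. They do not apply to methods which exploit the monotone structure of the sum-of-norms problem in [12]. The constant $\kappa_0$ in our proof is very large. We have not determined whether it can be taken close to 1, or whether the logarithmic factors in (6.3) are necessary.

## References

[1] I. Attias, Y. Dagan, C. Daskalakis, R. Yao, M. Zampetakis, Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method, arXiv:2501.10884.

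[2] C.H. Bennett, Logical reversibility of computation, IBM J. Res. Develop. 17 (1973) 525–532.

[3] Y. Benyamini, Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, Proc. Amer. Math. Soc. 88 (1983) 439–445.

[4] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Programming 184 (2020) 71–120.

[5] J.C. Duchi, P.L. Bartlett, M.J. Wainwright, Randomized smoothing for stochastic optimization, SIAM J. Optim. 22 (2012) 674–701.

[6] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989) 379–416.

[7] C.T. Kelley, Newton's method in mixed precision, SIAM Rev. 64 (2022) 191–211.

[8] V.L. Klee, Some topological properties of convex sets, Trans. Amer. Math. Soc. 78 (1955) 30–45.

[9] G. Kornowski, O. Shamir, Oracle complexity in nonsmooth nonconvex optimization, J. Mach. Learn. Res. 23 (2022).

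[10] J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

[11] B. Polyak, A. Tremba, New versions of Newton method: step-size choice, convergence domain and under-determined equations, Optim. Methods Softw. 35 (2020) 1272–1303.

[12] L. Qi, D. Sun, G. Zhou, A primal–dual algorithm for minimizing a sum of Euclidean norms, J. Comput. Appl. Math. 138 (2002) 127–150.

[13] A. Rubinstein, Settling the complexity of computing approximate two-player Nash equilibria, in: Proc. 57th IEEE Symposium on Foundations of Computer Science, 2016, pp. 258–265.

[14] F. Tisseur, Newton's method in floating point arithmetic and iterative refinement of generalized eigenvalue problems, SIAM J. Matrix Anal. Appl. 22 (2001) 1038–1057.

[15] R. Vershynin, High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.

[16] N. Yudin, A. Gasnikov, Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355.
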